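# A CLASSIFICATION OF CONVERGENT PROJECTION METHODS WITH ANALYTIC VARIABLE NORMS FOR VARIATIONAL INEQUALITY PROBLEMS IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies projection methods in which the ellipsoid around the current iterate is replaced by an arbitrary centrally symmetric body with smooth, positively curved boundary. Suppose that the dimension is at least three and that the corresponding field of norms is real analytic. Then the method converges with small steps on all strongly monotone Lipschitz problems in exactly two cases. Up to a scalar factor, either the norms come from the Hessian of a convex function, or the length of each vector is unchanged when the vector slides along its own line. For smooth fields used as inner approximations of a bounded polyhedral set, in the limit of small radii, only Hessian ellipsoids of Legendre functions solve every problem. The necessary conditions extend to odd, homogeneous, invertible descent rules.

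## 1. Introduction

Let $K\subset R^n$ be a compact convex set with nonempty interior, and let $f:K\to R^n$. The problem $VI(K,f)$ asks for a point $x^*\in K$ with

$$f(x^*)^T(x-x^*)\ge0\quad\forall x\in K.$$

We call $f$ *admissible* if it is Lipschitz and strongly monotone. The solution then exists and is unique.

The projection method with a fixed ellipsoidal norm converges for every admissible $f$ once the step is small enough (Pang and Chan [15], Dafermos [6]). For polyhedral $K$, Baek and Ahn [4] replace $K$ by an inscribed ellipsoid that moves with the iterate, and ask whether this kind of convergence survives. The same question can be asked of any moving body. If $f$ is a gradient, the objective function decreases whatever bodies are used. For asymmetric $f$ there is no such function, and the choice of bodies matters.

Two mechanisms of convergence are known. In mirror descent a Bregman distance to the solution decreases (Cohen [5], Alvarez, Bolte and Brahic [2], Mertikopoulos and Sandholm [13]). In the second mechanism a function of the residual decreases. This underlies the convergence of integrable game dynamics (Hofbauer and Sandholm [8]) and of dual space preconditioning (Maddison et al. [12]). In the converse direction, [2] characterizes the Riemannian metrics for which all fields $x\mapsto x-y$ are gradients. Abdelraouf, Gupta and Shamma [1] show that passivity is necessary for local stability within a class of higher-order replicator dynamics.

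We show that, for analytic fields of smooth, positively curved, symmetric bodies and $n\ge3$, these two mechanisms are the only ones (Theorem 1). The first requires ellipsoids. The second works for an infinite-dimensional family of position-dependent norms. For every other such field, some smooth admissible $f$ traps an open set of starting points away from the solution, for all small steps.

We then take smooth fields of such bodies on the interior of a bounded polyhedral set, again with $n\ge3$, and drop the projection onto $K$. In the limit of small radii, the method approaches the solution of every admissible problem exactly when the bodies are homothetic to the Hessian ellipsoids of a Legendre function (Theorem 2). The ellipsoids of [4] are of this kind. The iteration of [4] also mixes in a second norm with a weight that depends on $f$, and we make no claim about that iteration. Finally, the necessary conditions are extended to descent rules that are not assumed to come from convex bodies (Theorem 3).

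The main work is in Section 5. For a non-ellipsoidal norm, we use harmonic functions to build an open family of closed curves that are on the verge of being cycles. A dependence of the norm on $x$ turns one of them into a true cycle, unless that dependence has a very special form.

## 2. Approximation by a field of norms

Throughout, $n\ge3$, $|\cdot|$ is the Euclidean norm, and $J$ is the rotation of $R^2$ by $+\pi/2$. Smooth means $C^\infty$, in a neighborhood if the domain is not open. The letters $c,C$ denote positive constants that may change from line to line.

A *norm field* on a convex set is a function $F(x,v)$ that is a norm in $v$, is smooth for $v\ne0$, and has $\nabla_v^2F^2$ positive definite there. Let $F^*(x,\cdot)$ be the dual norm, and put

$$L(x,v)=\tfrac12\nabla_vF(x,v)^2,\qquad W(x,p)=\tfrac12\nabla_pF^*(x,p)^2.$$

The maps $L(x,\cdot)$ and $W(x,\cdot)$ are mutually inverse, odd and homogeneous of degree one. They are Lipschitz and strongly monotone, uniformly for $x$ in compact sets. Also $L(x,v)^Tv=F(x,v)^2$ and $F^*(x,L(x,v))=F(x,v)$.

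The projection method associated with $F$ is

$$(1)\quad x^{k+1}=\arg\min_{z\in K}\Big\{f(x^k)^T(z-x^k)+\frac1{2\gamma}F(x^k,z-x^k)^2\Big\}.$$

Its optimality condition is

$$(2)\quad \Big(f(x^k)+\frac1\gamma L(x^k,x^{k+1}-x^k)\Big)^T(z-x^{k+1})\ge0\quad\forall z\in K.$$

Whenever the right hand side below lies in $K$, the step has the closed form

$$(3)\quad x^{k+1}=x^k+\gamma W(x^k,-f(x^k)).$$

This point minimizes $f(x^k)^Tz$ over the body $K^k=\{z\mid F(x^k,z-x^k)\le r_k\}$ of radius $r_k=\gamma F^*(x^k,f(x^k))$.

We call $F$ *convergent on $K$* if for every admissible $f$ there is $\bar\gamma>0$ such that (1) converges to $x^*$ for all $0<\gamma\le\bar\gamma$ and all $x^0\in K$.

Two kinds of fields will appear. In both, $\rho$ is a positive smooth function.

* $F$ is of *Hessian type* if $F(x,v)=\rho(x)\,(v^T\nabla^2h(x)v)^{1/2}$ for a smooth $h$.
* $F$ is of *line type* if $F=\rho\tilde F$, where $\tilde F$ is *line-invariant*: $\tilde F(x+tv,v)=\tilde F(x,v)$ whenever both sides are defined.

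Constant norms are line-invariant. More generally, so is $\|(v,x\wedge v)\|$ for any smooth, positively curved norm $\|\cdot\|$ on $R^n\times\Lambda^2R^n$.

Define

$$\psi(x,v)=v^T\nabla_x\log F(x,v).$$

This function is odd and homogeneous of degree one in $v$. By the Poincaré lemma, $F$ is of line type if and only if

$$(4)\quad \psi(x,v)=\alpha(x)^Tv\quad\text{and}\quad d\alpha=0,$$

where $\alpha_i(x)=\psi(x,e_i)$ and $\alpha$ is regarded as a 1-form.

Finally, $U$ denotes the set of interior points $x$ at which the unit ball of $F(x,\cdot)$ is not an ellipsoid. Equivalently, $\nabla_v^3F^2(x,v)\ne0$ for some $v$. The set $U$ is open. If $F$ is real analytic for $v\neq0$, then $U$ is empty or dense.

## 3. Convergence property

**Proposition 1** *A norm field of Hessian type or of line type on $K$ is convergent on $K$, and the convergence is linear.*

Proof: The factor $\rho$ only replaces $\gamma$ by steps $\gamma_k\in[c\gamma,C\gamma]$. We therefore take $\rho=1$ and allow such steps. Put $s=x^{k+1}-x^k$. Taking $z=x^k$ in (2) gives $|s|\le C\gamma$.

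*Case 1: Hessian type.* Let $D(x)=h(x^*)-h(x)-\nabla h(x)^T(x^*-x)$ and $e=x^{k+1}-x^*$. Using (2) with $z=x^*$, and then $f(x^{k+1})^Te\ge c|e|^2$, we get

$$\begin{aligned}D(x^{k+1})-D(x^k)&=(\nabla h(x^{k+1})-\nabla h(x^k))^Te-[h(x^{k+1})-h(x^k)-\nabla h(x^k)^Ts]\\&\le-\gamma_kf(x^k)^Te+C|s|^2|e|-c|s|^2\\&\le-c\gamma|e|^2+C\gamma|s||e|-c|s|^2.\end{aligned}$$

For small $\gamma$ this is at most $-c\gamma|e|^2$. Since $D(x)$ is comparable to $|x-x^*|^2$, the claim follows.

*Case 2: line type.* Put $v^k=(x^{k+1}-x^k)/\gamma_k$. Apply (2) at step $k$ with $z=x^{k+2}$, and at step $k+1$ with $z=x^{k+1}$. Adding the two inequalities gives

$$F(x^{k+1},v^{k+1})^2\le(L(x^{k+1},v^k)+e)^Tv^{k+1},$$

where now

$$e=L(x^k,v^k)-L(x^{k+1},v^k)-(f(x^{k+1})-f(x^k)).$$

We have $|e|\le C\gamma|v^k|$. Line-invariance gives $F(x^{k+1},v^k)=F(x^k,v^k)$, so the two terms containing $L$ cancel in $e^Tv^k$. Hence $e^Tv^k\le-c\gamma|v^k|^2$. As $W$ is Lipschitz,

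$$\begin{aligned}F(x^{k+1},v^{k+1})^2&\le F^*(x^{k+1},L(x^{k+1},v^k)+e)^2\\&\le F(x^k,v^k)^2+2e^Tv^k+C|e|^2\le(1-c\gamma)F(x^k,v^k)^2\end{aligned}$$

for small $\gamma$. Thus $v^k\to0$ geometrically and $x^k$ converges linearly. By (2), the limit is $x^*$. ■

## 4. An obstruction to convergence

In Sections 4 to 6, $F$ is a norm field on an open convex set $\Omega$. A *loop* is a smooth embedded closed curve $x(t)$ in $\Omega$, together with a smooth positive multiple $p(t)$ of $L(x(t),\dot x(t))$, such that for some $\sigma>0$

$$(5)\quad (p(t)-p(s))^T(x(t)-x(s))\le-\sigma|x(t)-x(s)|^2\quad\forall s,t.$$

**Lemma 1** *Suppose that $F$ has a loop. Then there are a smooth, Lipschitz, strongly monotone $f:R^n\to R^n$, a compact tube $\mathcal T\subset\Omega$ around the loop, and $\bar\gamma>0$, such that $f\ne0$ on $\mathcal T$ and*

$$x+\gamma W(x,-f(x))\in\mathcal T\quad\text{for }x\in\mathcal T,\ 0<\gamma\le\bar\gamma.$$

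*The tube is also forward invariant for $\dot x=W(x,-f(x))$.*

Proof: Let $\Gamma$ be the curve, and define $f_0(x(t))=-p(t)$. This map is Lipschitz and strongly monotone on $\Gamma$, so $I-\tau f_0$ is a contraction on $\Gamma$ for small $\tau>0$. By Kirszbraun's theorem [11], the contraction extends to $R^n$ with the same Lipschitz constant. This extends $f_0$ to a Lipschitz strongly monotone map on $R^n$.

Let $d$ be the distance to $\Gamma$, modified away from $\Gamma$ so that it is smooth and positive off $\Gamma$ and constant outside a compact set. Near $\Gamma$, the eigenvalues of $\nabla^2d$ are $0$, $1/d$, and one bounded eigenvalue. Hence $\nabla^2d\succeq-CI$ off $\Gamma$. For small $\delta>0$, the smooth function $\chi=\sqrt{2(\delta^2+d^2)}$ therefore satisfies $|\nabla\chi|\le C$ and $\nabla^2\chi\succeq-CI$, with $C$ independent of $\delta$.

Let $f_\delta$ be a mollification of $f_0$ at scale $\delta$, and put

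$$f=f_\delta+\eta\nabla\chi,\qquad\mathcal T=\{d\le\delta\}.$$

Fix $\eta>0$ so small that, for all small $\delta$, the map $f$ is strongly monotone and has no zero in $\mathcal T$.

A boundary point of $\mathcal T$ has the form $x=x(t)+\delta\nu$, where the outer unit normal $\nu$ is orthogonal to $\dot x(t)$. There $\nabla\chi=\nu$. Since $\nu^TW(x(t),p(t))=0$ and $W$ is strongly monotone,

$$\nu^TW(x,-f(x))=\nu^TW(x(t),p(t)-\eta\nu)+O(\delta)\le-c\eta+O(\delta).$$

For small $\delta$ the field thus points strictly inward on the boundary of $\mathcal T$. Both invariance statements follow by compactness. ■

## 5. Non-ellipsoidal approximations

In Lemmas 2 and 4 we fix a point $\bar x\in U$ and omit it from the notation. A two-dimensional subspace $P$ is called *flat* if $L(P)$ lies in a two-dimensional subspace. The non-flat planes form an open set.

The first lemma is a variant of the Blaschke–Kakutani characterization of ellipsoids (Kakutani [10]; see Ivanov, Mamaev and Nordskova [9] for a local version).

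**Lemma 2** *The union of the non-flat planes is dense in $R^n$.*

Proof: Otherwise there is a ball $O$, not containing $0$, such that every plane meeting $O$ is flat. For $v\in O$, let $A_v$ and $C_v$ be the second and third derivatives of $F^2/2$ at $v$. If $P=\mathrm{span}(u,v)$, differentiating $L$ along $P$ gives $L(P)\subset A_vP$ and $C_v(u,u,\cdot)\in A_vP$.

Use the inner product $A_v$. Then $C_v(u,u,w)=0$ whenever $w$ is orthogonal to $u$ and $v$. So $C_v(u,u,u)$ is constant on the unit sphere of $v^\perp$, which is connected. Being odd, it is zero. Homogeneity gives $C_v(v,\cdot,\cdot)=0$, and hence $C_v=0$. Thus $A_v=A$ is constant on $O$.

Given $u\neq0$, choose $v,v'\in O$ with $u,v,v'$ independent. Then

$$L(u)\in A\,\mathrm{span}(u,v)\cap A\,\mathrm{span}(u,v')=\mathrm{span}(Au).$$

Hence $F$ is constant on $\{u^TAu=1\}$, contrary to $\bar x\in U$. ■

The next lemma says that a nonplanar curve lying over a convex curve has an infinitesimal motion that preserves arc length and lengthens every chord. It is an infinitesimal, quantitative relative of the stretching theorem of Sallee [17].

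**Lemma 3** *Let $D\subset R^2$ be a bounded convex domain whose boundary $\zeta(t)$ is smooth and positively curved. Let $z:\partial D\to R^{n-2}$ be smooth and not the restriction of an affine map. Then there is a smooth $g:\partial D\to R^2$ such that $\dot g^T\dot\zeta=|\dot z|^2$ along the boundary and*

$$(6)\quad (g(a)-g(b))^T(a-b)-|z(a)-z(b)|^2\ge c|a-b|^4\quad\forall a,b\in\partial D.$$

Proof: Identify $R^2$ with the complex plane. Let $u=(u_j)$ be the harmonic extension of $z$. The functions $w_j=\partial_1u_j-i\partial_2u_j$ are holomorphic and not all constant. Choose holomorphic functions $\Theta,\Psi$ with

$$\Theta'=\tfrac12\sum w_j^2\ \text{ in }D,\qquad\mathrm{Re}\,\Psi'=\tfrac12\sum|w_j|^2\ \text{ on }\partial D.$$

All these functions are smooth up to the boundary. Put

$$g=\Psi+\overline\Theta,\qquad\phi=\mathrm{Re}\,\Psi'-\tfrac12\sum|w_j|^2.$$

For every $e\in R^2$ we have $(\partial_eu_j)^2=\frac12|w_j|^2|e|^2+\frac12\mathrm{Re}(w_j^2e^2)$. Therefore

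$$(7)\quad e^T\partial_eg=|e|^2\,\mathrm{Re}\,\Psi'+\mathrm{Re}(\Theta'e^2)=|\partial_eu|^2+\phi|e|^2.$$

Since $\phi=0$ on $\partial D$, taking $e=\dot\zeta$ proves the first assertion.

The Laplacian of $\phi$ is $-2\sum|w_j'|^2$, which is nonpositive and not identically zero. The strong maximum principle and Hopf's boundary lemma give $\phi\ge c\,\mathrm{dist}(\cdot,\partial D)$. By positive curvature, the middle third of a chord $[a,b]$ has distance at least $c|a-b|^2$ from $\partial D$. Average (7) over the chord with $e=a-b$. The average of $|\partial_eu|^2$ is at least $|z(a)-z(b)|^2$, and (6) follows. ■

Let $y(t)$ and $p(t)$ be smooth and $2\pi$-periodic. Write $\Delta y=y(t+\tau)-y(t-\tau)$ for $|\tau|\le\pi/2$, and similarly for other curves. This covers all pairs of parameter values. The product $\Delta p^T\Delta y$ is even in $\tau$, so Taylor's formula gives

$$(8)\quad \Delta p^T\Delta y=4\tau^2\,\dot p(t)^T\dot y(t)+\tau^4R(t,\tau).$$

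The remainder $R$ is smooth, and it depends smoothly on any parameter on which $y$ and $p$ depend smoothly.

If $\dot y\ne0$ and $p=\nabla F(\dot y)$, then $\dot p^T\dot y=0$, because $\nabla^2F(v)v=0$. We call such a curve $y$ *marginal* if $R<0$ everywhere. If $y$ is marginal, so is $-y$, by the symmetry of the norm. So is $y+s\xi$, for any smooth periodic $\xi$ and all small $|s|$.

**Lemma 4** *Let $P$ be an oriented non-flat plane. There is a smooth family of closed curves $y_\epsilon$, marginal for all small $\epsilon>0$, such that $y_0$ is the positively oriented boundary of a convex domain in $P$.*

Proof: Choose orthonormal coordinates with $P=R^2\times\{0\}$, respecting the orientation. Let $\zeta(t)$ run counterclockwise so that $J\zeta$ traces the dual unit circle of the restriction of $F$ to $P$. The outer normal of that circle at $J\zeta$ is $\dot\zeta$. Hence

$$\nabla F(\dot\zeta,0)=(J\zeta,z(\zeta))$$

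for a smooth odd function $z$. If $z$ were affine, it would be linear and $P$ would be flat. So Lemma 3 supplies a map $g$. Define

$$y_\epsilon=(\zeta-\epsilon Jg,\ \epsilon z),\qquad p_\epsilon=\nabla F(\dot y_\epsilon).$$

Let $q(t)\in R^2$ consist of the first two components of $\partial_\epsilon p_\epsilon$ at $\epsilon=0$. From $\nabla^2F(v)v=0$ we get $q^T\dot\zeta=0$. Differentiating $\dot p_\epsilon^T\dot y_\epsilon=0$ in $\epsilon$ gives

$$0=\dot q^T\dot\zeta-\dot g^T\dot\zeta+|\dot z|^2=\dot q^T\dot\zeta.$$

These two identities imply $q^T\ddot\zeta=0$. As $\dot\zeta$ and $\ddot\zeta$ are independent, $q=0$.

At $\epsilon=0$ we have $\Delta p_0^T\Delta y_0=(J\Delta\zeta)^T\Delta\zeta=0$, while (6) gives

$$\partial_\epsilon(\Delta p_\epsilon^T\Delta y_\epsilon)=-\Delta g^T\Delta\zeta+|\Delta z|^2\le-c\tau^4.$$

Thus $R=0$ and $\partial_\epsilon R\le-c$ at $\epsilon=0$. So $R<0$ for small $\epsilon>0$. ■

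**Proposition 2** *If $F$ has no loop, then (4) holds on $U$.*

Proof: Fix $\bar x\in U$ and a marginal curve $y$ of $F(\bar x,\cdot)$. For small $r\ge0$ put

$$I(r)=\frac1{2\pi}\int_0^{2\pi}\psi(\bar x+ry,\dot y)\,dt.$$

We first show that

$$(9)\quad I(r)\ge0\quad\text{for all small }r>0.$$

Define periodic functions

$$\lambda_r(t)=\exp\Big(r\int_0^t[I(r)-\psi(\bar x+ry,\dot y)]\,ds\Big),\qquad p_r=\lambda_r\nabla_vF(\bar x+ry,\dot y).$$

Euler's identity gives

$$\dot p_r^T\dot y=\dot\lambda_rF+r\lambda_r\,\dot y^T\nabla_xF=rI(r)\lambda_rF.$$

For small $r$, the remainder in (8) for the pair $(y,p_r)$ is still negative. If $I(r)<0$, then (8) gives $\Delta p_r^T\Delta y\le-c\tau^2$. The curve $\bar x+ry$ is then embedded, and with $p_r$ it forms a loop. This proves (9).

Letting $r\to0$ gives $I(0)\ge0$. The same holds for $-y$, and $\psi$ is odd. Hence $I(0)=0$ for every marginal curve. Apply this to $y+s\xi$ and differentiate twice in $s$:

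$$\int_0^{2\pi}\dot\xi^T\nabla_v^2\psi(\bar x,\dot y)\,\dot\xi\,dt=0.$$

Take for $\xi$ a fixed vector times a bump function concentrating at a point. It follows that $\nabla_v^2\psi(\bar x,\dot y(t))=0$ for all $t$. Now use the curves $y_\epsilon$ of Lemma 4 and let $\epsilon\to0$. We find that $\nabla_v^2\psi(\bar x,v)=0$ for all $v\neq0$ in non-flat planes, and by Lemma 2 for all $v\ne0$. So $\psi(\bar x,\cdot)$ is linear. As $\bar x$ was arbitrary, $\psi(x,v)=\alpha(x)^Tv$ on $U$.

Since $I(0)=0$, (9) also gives $I'(0)\ge0$. For $y=y_\epsilon$ and $\epsilon\to0$, Green's formula shows that $2\pi I'(0)$ tends to $d\alpha(\bar x)(e_1,e_2)$ times the area enclosed by $y_0$. Here $e_1,e_2$ is an oriented orthonormal basis of $P$. Both orientations are allowed, so $d\alpha(\bar x)$ vanishes on $P$. A 2-form that vanishes on a nonempty open set of planes is zero. ■

## 6. Ellipsoidal approximations and the classification

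It remains to treat $F(x,v)^2=v^TH(x)v$. Write $H(v,w)=v^THw$. For constant vectors $u,v,w$ and a 1-form $\theta$, put

$$T(u,v,w)=\partial_uH(v,w)-\partial_vH(u,w),\qquad(\theta\wedge H)(u,v,w)=\theta(u)H(v,w)-\theta(v)H(u,w).$$

On a convex set, $H$ is a Hessian if and only if $T=0$. Replacing $H$ by $e^{-\phi}H$ replaces $T$ by $e^{-\phi}(T-d\phi\wedge H)$.

On an affine plane $P$ with directions $u,v$, there is a unique 1-form $\theta_P$ such that $T=\theta_P\wedge H$ along $P$. Let $H_{ij}$ be the Gram matrix of $u,v$ and $G$ its determinant. With $T_1=T(u,v,u)$ and $T_2=T(u,v,v)$,

$$(10)\quad \theta_P(u)=\frac{T_2H_{11}-T_1H_{12}}G,\qquad\theta_P(v)=\frac{T_2H_{12}-T_1H_{22}}G.$$

**Lemma 5** *If there is no loop, then every $\theta_P$ is closed.*

Proof: Suppose that $d\theta_P\ne0$ at some point. Restrict $H$ to $P$, and choose affine coordinates centered at that point with $H(0)=I$ and $d\theta_P(0)=\kappa\,dx_1\wedge dx_2$, $\kappa>0$. Multiplying $H$ by the exponential of a quadratic polynomial, which does not affect loops, we may assume that

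$$\theta_P=\tfrac\kappa2(Jx)^Tdx+O(|x|^2).$$

The form $\omega=(Hx)^Tdx$ then satisfies

$$d\omega=\theta_P\wedge\omega=\big(-\tfrac\kappa2|x|^2+O(|x|^3)\big)\,dx_1\wedge dx_2.$$

Put $E(x)=\int_0^1t\,x^TH(tx)x\,dt=\frac12|x|^2+O(|x|^3)$. The homotopy formula of the Poincaré lemma gives

$$\nabla E=Hx+\big(\tfrac\kappa8|x|^2+O(|x|^3)\big)Jx.$$

Along the planar system $H\dot x=Jx-\sigma x$ we therefore have, uniformly in $0\le\sigma\le1$,

$$\dot E=-\sigma|x|^2+\tfrac\kappa8|x|^4+O(|x|^5).$$

Choose a small level curve of $E$, and then $\sigma>0$, so that $\dot E>0$ on that curve. On a much smaller level curve $\dot E<0$. The annulus between them is backward invariant and has no rest point. By the Poincaré–Bendixson theorem it contains a closed orbit. This orbit, with $p=H\dot x$ computed in $R^n$, satisfies (5), since only the restriction of $p$ to $P$ enters there. It is a loop. ■

In an $H(x)$-orthonormal basis $\{b_j\}$, define

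$$\theta(u)=\frac1{n-1}\sum_jT(u,b_j,b_j),\qquad S=T-\theta\wedge H.$$

The tensor $S$ is a rational expression in $H$ and its first derivatives. Multiplying $H$ by a positive function multiplies $S$ by the same function.

**Lemma 6** *If there is no loop, then at every point either $S=0$ or $\psi(x,\cdot)$ is linear.*

Proof: By Lemma 5, $\partial_u\theta_P(v)=\partial_v\theta_P(u)$. Insert (10) and multiply by $G^2$. At a fixed point $x$ the result is a polynomial identity in $(u,v)$, so it also holds for complex vectors. On

$$M=\{(u,v)\in\mathbb C^{2n}\mid u\ne0,\ H(u,u)=H(u,v)=0\}$$

we have $G=0$ and $\partial_uG=H_{22}\,\partial_uH_{11}$. The identity reduces there to

$$\partial_uH(u,u)\cdot T(u,v,u)\cdot H(v,v)^2=0.$$

For $n\ge3$, $M$ is a vector bundle over the connected punctured null cone, and so is a connected complex manifold. Since $H(v,v)$ does not vanish identically on $M$, one of the other two factors does.

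If the first factor vanishes, the cubic $\partial_uH(u,u)$ is divisible by the irreducible quadratic $H(u,u)$. The quotient is $2\psi$, so $\psi$ is linear.

Suppose that the second factor vanishes, and let $v\ne0$ be real. Taking $u=e+ie'$ with $e,e'$ orthonormal in $v^\perp$ (with respect to $H$), we see that $T(e,v,e)$ has the same value for all unit vectors $e\in v^\perp$. By the definition of $\theta$, this value is $-\theta(v)$. Hence $S(u,v,u)=0$ for orthogonal $u,v$. It then holds for all $u,v$, because $S$ is skew in its first two arguments. So $S$ is alternating. Its cyclic sum is zero by its definition, and thus $S=0$. ■

Line-invariant fields of quadratic forms are the Killing tensors of flat space, which are classically associated with quadratic line complexes (see Ferapontov and Moss [7]). We use the classical fact that they are polynomial. Indeed, such a field $Q$ satisfies

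$$(11)\quad (x-y)^TQ(x)(x-y)=(x-y)^TQ(y)(x-y),$$

and taking the Hessian in $y$ expresses $2Q(x)$ as a polynomial in $x$.

**Proposition 3** *If $U$ is empty and there is no loop, then $F$ is of Hessian type or of line type on $\Omega$.*

Proof: If $S=0$ on $\Omega$, then $\theta$ restricts to $\theta_P$ on each plane. By Lemma 5, $\theta=d\phi$ for some $\phi$, and $e^{-\phi}H$ is a Hessian.

Otherwise $S$ is nowhere zero on some ball $B$. Let $Z$ be the relatively closed set on which $\psi(x,\cdot)$ is linear. By Lemma 6, $B$ lies in a component $O$ of the interior of $Z$.

We claim that $d\alpha=0$ on $O$. On a plane, Lemma 5 allows us to rescale $H$ to a Hessian $(g_{ij})$, which changes $\alpha$ by an exact form. The tensor $\partial_kg_{ij}$ is then totally symmetric, and $\partial_ug(u,u)=2\alpha(u)g(u,u)$. Hence

$$\partial_kg_{ij}=\tfrac23(\alpha_ig_{jk}+\alpha_jg_{ik}+\alpha_kg_{ij}).$$

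Taking the trace gives $d\log\det g=\frac83\alpha$, which proves the claim.

By (4), $H$ is locally on $O$ a multiple of a line-invariant polynomial field. So $\hat H=H/\mathrm{tr}H$ is analytic on $O$. If $Q$ is the polynomial field obtained on $B$, then $Q=(\mathrm{tr}\,Q)\hat H$ throughout $O$, and (11) holds on all of $R^n$.

Suppose that $O$ has a boundary point $y\in\Omega$. By (11) with $x\in B$, we have $Q(y)\ne0$. Hence $\mathrm{tr}\,Q(y)\ne0$. Therefore the tensor $S$ of $\hat H$ agrees on $O$ with a rational function that is regular at $y$. But $y$ is a limit of points of the open set $\Omega\setminus Z$, where $S=0$. So all derivatives of this rational function vanish at $y$, and it is zero. This contradicts the choice of $B$. Hence $O=\Omega$, and (4) holds on $\Omega$. ■

**Theorem 1** *Let $n\ge3$, and let $F$ be a norm field on $K$. Assume that $F$ is real analytic for $v\ne0$, or more generally that $U$ is empty or dense in $K$. Then the following are equivalent.*

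*(a) $F$ is convergent on $K$.*

*(b) $F$ has no loop in $\mathrm{int}(K)$.*

*(c) $F$ is of Hessian type or of line type on $K$.*

*If they hold, the convergence is linear. If they fail, there are a smooth admissible $f$ and a compact tube in $\mathrm{int}(K)\setminus\{x^*\}$ that the iterates never leave, for any sequence of sufficiently small steps.*

Proof: If there is a loop, take $f$ and $\mathcal T$ from Lemma 1. On $\mathcal T$ the iteration (1) coincides with (3) for small steps. Also $x^*\notin\mathcal T$, because an interior solution is a zero of $f$. Hence (a) implies (b), and the last assertion holds.

Under (b), Proposition 3 applies if $U$ is empty. If $U$ is dense, Proposition 2 and continuity give (4) everywhere. The forms $\theta$ and $\alpha$ are smooth on $K$, so the functions $\rho$ and $h$ obtained by integration are smooth on $K$. This gives (c). Proposition 1 completes the proof. ■

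## 7. Inner approximation of a polyhedral set

Now let $K$ be a bounded polyhedral set. Let $F$ be a norm field on $\Omega=\mathrm{int}(K)$ only, with no assumption on $U$ or on its behavior near the boundary. We minimize $f(x^k)^Tz$ over a small inscribed body $K^k$ and never project onto $K$. As the radii tend to zero, the iterates follow the trajectories of

$$(12)\quad \dot x=W(x,-f(x)).$$

We say that $F$ *solves $K$* if, for every admissible $f$, every maximal forward trajectory of (12) in $\Omega$ satisfies $\inf_t|x(t)-x^*|=0$. By Lemma 1, such a field has no loop.

Call the chord through $x\in\Omega$ in direction $v$ *affine* if there are vectors $a,b$ with $b^Tv=0$ such that $L(x+tv,v)$ is a positive multiple of $a+tb$ whenever $x+tv\in\Omega$.

**Lemma 7** *If $F$ solves $K$, then there is no point at which the chords are affine for a nonempty open set of directions.*

Proof: Consider an affine chord with endpoints $z_\pm=x+t_\pm v$, where $t_-<0<t_+$. For $w\perp v$ define

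$$f(x+tv+w)=(t-t_+-1)(a+tb)+\mu w.$$

Since $a^Tv>0$ and $b^Tv=0$, this map is strongly monotone on $K$ for large $\mu$. On the chord, $-f$ is a positive multiple of $L(\cdot,v)$. The trajectory from $x$ therefore runs along the chord to $z_+$ and meets no zero of $f$. So $z_+$ must be the solution, and $a+t_+b$ is normal to $K$ at $z_+$. Reversing $v$ shows that $-(a+t_-b)$ is normal to $K$ at $z_-$.

For $v$ outside finitely many hyperplanes, both endpoints lie in the relative interiors of facets. Then $a$, and hence $L(x,v)$, lies in the span of two facet normals. The homeomorphism $L(x,\cdot)$ cannot map an open set into finitely many planes, as $n\ge3$. ■

**Lemma 8** *The chord through $\bar x$ in direction $\bar v$ is affine in each of the following cases:*

*(i) $F$ is of line type;*

*(ii) $F$ has no loop and $\nabla_v^3F^2(\bar x,\bar v)\ne0$.*

Proof: Put $\phi(x)=\int_0^1\alpha(\bar x+s(x-\bar x))^T(x-\bar x)\,ds$ and $E=e^{-2\phi}F^2$. In case (i), let $\mathcal I$ be the whole parameter interval of the chord. In case (ii), let $\mathcal I$ be the largest subinterval containing $0$ on which $\bar x+t\bar v$ lies in the closure of $U$. It contains a neighborhood of $0$.

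At the points $\bar x+t\bar v$ with $t\in\mathcal I$, the functions $\psi-\alpha^Tv$ and $d\alpha$ vanish with all their derivatives. In case (ii) this follows from Proposition 2. By the homotopy formula the same is true of $\alpha-\nabla\phi$, and hence of

$$v^T\nabla_xE=2E\,(\psi-v^T\nabla\phi).$$

Integrating along lines, we find for $t\in\mathcal I$ that $E(x+tv,v)-E(x,v)$ vanishes to infinite order at $(\bar x,\bar v)$. Substitute $x=\bar x+t(\bar v-v)$. Then $E(\bar x+t\bar v,v)$ and $E(\bar x+t(\bar v-v),v)$ have the same Taylor series at $v=\bar v$. Consequently

$$E_j(t)=\nabla_v^jE(\bar x+t\bar v,\bar v)$$

is a polynomial of degree at most $j$ on $\mathcal I$.

In case (ii), the polynomial $E_3$ is not zero. If $\mathcal I$ had an endpoint $t_1$ inside the chord, the smooth function $E_3$ would have a nonzero Taylor series at $t_1$. It would then be nonzero on a punctured neighborhood of $t_1$. The corresponding points lie in $U$, contrary to the maximality of $\mathcal I$.

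So $\mathcal I$ is the whole interval in both cases. Finally $E_1(t)=a+tb$ is a positive multiple of $L$, and $E_1(t)^T\bar v=2E_0$ is constant. ■

For a field of Hessian type, a change of time turns (12) into

$$(13)\quad \dot y=-f(x),\qquad y=\nabla h(x).$$

**Lemma 9** *A field of Hessian type solves $K$ if and only if $\nabla h(\Omega)=R^n$.*

Proof: Let $Y$ be the open set $\nabla h(\Omega)$. If $Y=R^n$, the solutions of (13) exist for all time, since $f$ is bounded. For $z\in\Omega$, the nonnegative function $h(z)-h(x)-\nabla h(x)^T(z-x)$ has time derivative

$$-f(x)^T(x-z)\le-c|x-x^*|^2+C|z-x^*|.$$

Average over time, and then let $z\to x^*$. This gives

$$(14)\quad \frac1t\int_0^t|x(s)-x^*|^2ds\to0.$$

Conversely, suppose that $F$ solves $K$. The conjugate $h^*(y)=\sup_{x\in\Omega}\{y^Tx-h(x)\}$ is finite everywhere. Its subdifferential is monotone, has closed graph, and has nonempty compact convex values in $K$ (Rockafellar [16]). On $Y$ it is the inverse of $\nabla h$. For $d\ne0$, let $K_d$ be the face of $K$ that maximizes $d^Tx$. If $z\in K_d\cap\partial h^*(y)$, then $z\in\partial h^*(y+sd)$ for all $s\ge0$. We claim that

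$$(15)\quad y_0\in Y,\ y_0+d\notin Y\quad\Longrightarrow\quad K_d\subset\partial h^*(y_0+d).$$

Let $z\in K_d$. It is the solution for $f_\epsilon(x)=-d+\epsilon(x-z)$. A differential inclusion with a bounded, upper semicontinuous right hand side and nonempty compact convex values has global solutions (Aubin and Cellina [3]). So we may solve $\dot y\in-f_\epsilon(\partial h^*(y))$ backward on $[0,1]$ from $y(1)=y_0+d$.

The solution is $y_0+td+O(\epsilon)$, so it starts in $Y$ for small $\epsilon$. Up to its first exit time $t_\epsilon\le1$ it is a maximal trajectory of (13). As $F$ solves $K$, we get $z\in\partial h^*(y(t_\epsilon))$. Letting $\epsilon\to0$ gives $z\in\partial h^*(y_0+td)$ for some $t\le1$, and (15) follows.

Suppose that $Y\ne R^n$. Fix $y_0\in Y$, and let $\bar y=y_0+e$ be a nearest point outside $Y$. Let $d^Te>0$, and let $s>0$ be small. Since $\bar y-sd\in Y$, (15) gives $K_d\subset\partial h^*(\bar y)$. Hence $K_d\subset\partial h^*(\bar y+sd)$, so $\bar y+sd\notin Y$. Since $y_0+sd\in Y$, (15) now gives $K_e\subset\partial h^*(\bar y+sd)$.

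Monotonicity between $\bar y$ and $\bar y+sd$ yields $K_e\subset K_d$. By continuity, a point of $K_e$ maximizes both $d^Tx$ and $-d^Tx$ for every $d\perp e$. This is impossible, because $K$ has interior points. ■

**Theorem 2** *Let $K\subset R^n$, $n\ge3$, be a bounded polyhedral set with nonempty interior. A norm field on $\mathrm{int}(K)$ solves $K$ if and only if it is of Hessian type with $\nabla h(\mathrm{int}(K))=R^n$, that is, with $h$ a Legendre function. In that case (14) holds in the time scale of (13).*

Proof: Suppose that $F$ solves $K$. Then it has no loop. If $U$ were nonempty, Lemma 8(ii) would give an open set of affine chords at some point, contrary to Lemma 7. So $U$ is empty and Proposition 3 applies. Lemmas 7 and 8(i) exclude line type. The remaining assertions follow from Lemma 9. ■

For $K=\{x\mid Ax\le b\}$, put $u=\mathrm{diag}(b-Ax)^{-1}Av$. The ellipsoids $\|u\|_2\le r$ used in [4] come from the logarithmic barrier, and so they solve $K$. The larger bodies $\frac12\|u\|_2^2+\frac12\|u\|_4^2\le r^2$ are also inscribed for $r\le1$. They fail as soon as one of them is not an ellipsoid, as happens at the center of a cube.

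## 8. A more general version

A *direction rule* on an open convex set $\Omega$ is a smooth map $V(x,p)$, $p\ne0$, with three properties:

* $V(x,\lambda p)=\lambda V(x,p)$ for all real $\lambda\neq0$;
* $p^TV(x,p)>0$;
* $V(x,\cdot)$ is a diffeomorphism of $R^n\setminus\{0\}$.

We set $V(x,0)=0$. No convex body is assumed to lie behind $V$.

**Theorem 3** *Let $n\ge3$. Suppose that $\dot x=V(x,-f(x))$ has no nonconstant periodic solution in $\Omega$ for any Lipschitz strongly monotone $f$. Then there is a norm field $F$ without loops such that $V(x,p)$ is a positive multiple of $W(x,p)$. If $V$ is real analytic, then $F$ is of Hessian type or of line type.*

Proof: Fix $\bar x$, and write $V(p)=V(\bar x,p)$. The form

$$\beta=\frac{V(p)^Tdp}{V(p)^Tp}-d\log|p|$$

descends to the real projective space. We claim that its integral over every projective line is zero.

Let $P$ be a plane with orthogonal projector $\Pi$, and consider $\dot y=\Pi V(Jy)$ in $P$. Its orbits wind around $0$, and $p=Jy$ satisfies $V(p)^T\dot p=0$. If the claim fails for $P$, the orbits are spirals. Reversing the orientation if necessary, we may assume that they run outward. Now consider

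$$\dot y=\Pi V(p),\qquad p=Jy-(\sigma+|y|^2)y,$$

with $\sigma>0$ small. The origin is the only rest point and is still repelling, while $y^T\dot y<0$ for large $|y|$. By the Poincaré–Bendixson theorem there is a closed orbit around $0$.

The negative of this orbit is a closed orbit enclosing the same area, so the two coincide. Hence $p(t)$ changes sign after half a period, and $V(p(t))$ has mean zero. There is thus a closed curve $x(t)$ with $\dot x=V(p)$ and $\Pi x=y$. It satisfies (5), since $p\in P$ and $|x(t)-x(s)|\le C|y(t)-y(s)|$.

For small $r>0$, define $p_r$ by $V(\bar x+rx,p_r)=\dot x$. It is $C^1$-close to $p$, so (5) persists. Extending $-p_r$ from the curve $\bar x+rx$ as in Lemma 1 produces a periodic solution. This contradiction proves the claim.

By a theorem of Michel [14], a smooth 1-form on a real projective space of dimension at least two is exact if its integral over every line vanishes. Hence $V/(V^Tp)=\nabla_p\log F^*$ for a positive even function $F^*$ that is homogeneous of degree one. With the normalization $F^*(x,e_1)=1$, it is smooth in $(x,p)$, and analytic if $V$ is.

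The Gauss map of the hypersurface $\{F^*(x,\cdot)=1\}$ is a diffeomorphism. By Hadamard's theorem the hypersurface is convex and positively curved. So $F^*$ is dual to a norm field $F$, and $V$ is a positive multiple of $W$. A loop of $F$ would give a periodic solution, so there is none. Propositions 2 and 3 give the last assertion. ■

Three limits of these results should be noted. First, for smooth fields with $U$ neither empty nor dense, Propositions 2 and 3 give necessary conditions on a dense open set, but Theorem 1 is not claimed. Second, bodies that are not symmetric about the iterate are not classified. They include $K^k=K$, which gives the best response dynamics studied in [8].

Third, Proposition 2 is false for $n=2$. Let $F$ be any norm field on $R^2$ that is independent of $x_2$ and even in $v_2$. It satisfies (4) only if it is a scalar multiple of a constant norm, yet it has no loop. Indeed, a loop would surround the zero $y$ of the extension $f_0$ of Lemma 1. It would be transversal to the field $W(x,J(x-y))$, because $p^T(x-y)<0$ along it. An orbit of this field that enters the loop, forward or backward in time, stays inside and winds around $y$. It therefore meets the line $x_2=y_2$ twice. Reflection in this line reverses the field, so the orbit is closed, which contradicts transversality.
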